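\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\ep}{\varepsilon}
\newcommand{\si}{\sigma}
\newcommand{\Si}{\Sigma}

\begin{document}

\title[Best possible power for many mean vectors]{On the best possible power for testing the equality of many high dimensional mean vectors with unequal covariance matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hu, Bai, Wang and Wang test the equality of $k$ high dimensional mean vectors by estimating $\sum_{i<j}\|\mu_i-\mu_j\|^2$ from samples of prescribed sizes. We determine how much worst-case power against this distance can be obtained when $N$ observations may be divided among the groups in any way. Let $w$ be the probability vector proportional to the Frobenius norms of the covariance matrices. We assume that no covariance matrix has a dominant eigenvalue and that the Shannon entropy of $w$ diverges, so that $k\to\infty$. For normal data we bound the asymptotic power of every sequential procedure by an explicit function of this entropy. If $N\gg k\log^2k$, the bound is approached arbitrarily closely under a fourth moment condition and with unknown covariance matrices. For normal data with known Frobenius norms, under a stronger eigenvalue condition, we also find the exact limit for sample sizes drawn at random in advance. With equal norms the two required budgets grow like $k\log k$ and $k\log^{3/2}k$, whereas nonrandom sample sizes require at least the order $k^{3/2}$.
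\end{abstract}

\maketitle

\section{Introduction.}

Experiments that record thousands of variables on each unit often compare many treatments as well. A screen of a compound library, for example, yields an expression profile for every well, and the first question is whether the compounds differ at all. This is the high dimensional multivariate analysis of variance (MANOVA) problem. The total number of observations in such an experiment is limited, but the investigator decides how to divide them among the groups. In this article we find the greatest power that can be reached by choosing the division and the test together.

Suppose that group $i$, $1\le i\le k$, supplies independent copies of a $p$-variate vector $X_i$ with mean $\mu_i$ and covariance matrix $\Si_i\ne0$, and that the groups are independent. For $\rho>0$ we test
\begin{equation}\label{h}
H_0:\mu_1=\dots=\mu_k\quad\text{vs}\quad H_1:D(\mu)\ge\rho,
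\end{equation}
where, with $\bar\mu=k^{-1}\sum_i\mu_i$,
\[
D(\mu)=\frac1k\sum_{i<j}\|\mu_i-\mu_j\|^2=\sum_{i=1}^k\|\mu_i-\bar\mu\|^2 .
\]
Two-sample tests based on the Euclidean distance were given by \citet{BS} and \citet{CQ}. Several groups were treated by \citet{SK} under a common covariance matrix, and by \citet{HBWW}, \citet{YH} and \citet{ZGZ} without that restriction. In all of this work the sample sizes are given.

Let us first recall the two statistics from which we start. For samples $x=(x_1,\dots,x_n)$ and $y=(y_1,\dots,y_{n'})$, the statistic of \citet{CQ} is
\[
T(x,y)=U(x)+U(y)-2\bar x'\bar y,\qquad U(x)=\frac1{n(n-1)}\sum_{a\ne b}x_a'x_b .
\]
The statistic $T_n^{(k)}$ of \citet{HBWW} is the sum of these over all pairs of groups. Its mean is $kD(\mu)$ whatever the sample sizes $n_i$ are, which makes it meaningful to compare allocations. For fixed $k$ and comparable $n_i$, they show that the local power is $\Phi(-\xi_\alpha+kD(\mu)/\si_n^{(k)})+o(1)$. Here $\xi_\alpha$ is the upper $\alpha$ quantile of $N(0,1)$ and $\si_n^{(k)}$ is the null standard deviation. Put $\si_i=(2\tr\Si_i^2)^{1/2}$. If $\sum_in_i\le N$, their variance formula and H\"older's inequality give
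\begin{equation}\label{holder}
\frac{(\si_n^{(k)})^2}{(k-1)^2}\ge\sum_i\frac{\si_i^2}{n_i^2}\ge\frac1{N^2}\Big(\sum_i\si_i^{2/3}\Big)^3 .
\end{equation}
So the signal-to-noise ratio is small unless $N\rho$ reaches the order $(\sum_i\si_i^{2/3})^{3/2}$.

We compare this with three classes of procedures. A \emph{sequential procedure} draws at most $N$ observations one at a time and then decides. It may choose each group on the basis of the earlier data and of external randomization. A \emph{single-stage procedure} draws $(n_1,\dots,n_k)$ at random, with $\sum_in_i\le N$, before seeing any data. A \emph{fixed procedure} uses nonrandom $n_i$. The \emph{minimal power} is the infimum of the rejection probability over $D(\mu)\ge\rho$, the laws of the $X_i-\mu_i$ being held fixed. All probabilities include the randomization.

The answers depend on the covariance matrices through
\[
\si_+=\sum_i\si_i,\quad w_i=\frac{\si_i}{\si_+},\quad
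\cH=\sum_iw_i\log\frac1{w_i},\quad \cG=\sum_iw_i\log^{3/2}\frac1{w_i}.
\]
Note that $\cH\le\log k$ and $\cH\le\cG^{2/3}$. Limits are taken as $k\to\infty$, and $p$, $N$, $\rho$ and the distributions may depend on $k$. We use the following assumptions:
\begin{itemize}
\item[(A):] $E\{v'(X_i-\mu_i)\}^4\le K(v'\Si_iv)^2$ for all $v$ and $i$, with a constant $K\ge3$;
\item[(B):] $\kappa=\max_i\|\Si_i\|^2/\tr\Si_i^2\to0$, where $\|\Si_i\|$ is the largest eigenvalue;
\item[(C):] $\cH\to\infty$;
\item[(D):] $N/(k\log^2k)\to\infty$.
\end{itemize}
The factor model (a)--(b) of \citet{HBWW} satisfies (A) when its fourth moments are uniformly bounded. Assumption (B) says that $\tr\Si_i^4=o(\tr^2\Si_i^2)$ uniformly in $i$, which is the diagonal case of their condition (d). The matrices need not commute or have comparable norms.

We first record that changing the statistic alone cannot improve the order given by \eqref{holder}. This is a standard kind of bound \citep{IS,LLM}, included only for comparison.

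\begin{lemma}\label{fixed}
Suppose that the data are normal, {\rm(B)} holds and $N\rho=o\{(\sum_i\si_i^{2/3})^{3/2}\}$. Then a fixed procedure of size at most $\alpha+o(1)$ has minimal power at most $\alpha+o(1)$.
\end{lemma}

Our main result covers every procedure. For $0<\alpha<1$ write
\[
\beta(\lambda)=1-(1-\alpha)e^{-\lambda}.
\]

\begin{theorem}\label{lower}
Suppose that the data are normal, {\rm(B)} and {\rm(C)} hold, and
\begin{equation}\label{lam}
\frac{\sqrt{2\pi}\,N\rho}{\si_+\cH}\to\lambda\in[0,\infty).
\end{equation}
Then a sequential procedure that rejects with probability at most $\alpha+o(1)$ at $\mu_1=\dots=\mu_k=0$ has minimal power at most $\beta(\lambda)+o(1)$. The procedure may depend on $\rho$ and on $\Si_1,\dots,\Si_k$.
\end{theorem}

Now we construct a procedure showing that this bound is sharp. Its basic rule is to keep sampling a group as long as its Chen--Qin statistic is positive. Fix $\eta\in(0,1/4)$ and a large integer $R$, and let $J=\lceil R^2\log^4R\rceil$.

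\emph{Step 1.} Let $b=\lceil\log k\rceil$. From each group draw $b(2b+1)$ quadruples and compute $\frac12\{(x_1-x_2)'(x_3-x_4)\}^2$ for each. Average these values in $2b+1$ blocks of size $b$, and let $\hat\si_i^2$ be the median of the averages. (If some $\hat\si_i=0$, reject.) Define $\hat w_i$ and $\hat\cH$ from the $\hat\si_i$, let $o$ be an index minimizing $\hat\si_i$, and put
\[
v_i=\max\Big\{\hat w_i,\frac1{k\log k}\Big\},\qquad
\ell_i=\Big\lceil\frac{\log(1/v_i)}{\log R}\Big\rceil+2,\qquad
m_0=\frac{(1-\eta)\sqrt\pi\,N}{\hat\cH}.
\]
Draw a reference sample $y$ of size $N_0=\lceil N\hat\cH^{-1/2}\rceil$ from group $o$.

\emph{Step 2.} A \emph{probe} of group $i$ with base $m$ uses fresh observations and has two parts.
\begin{itemize}
\item For $j=1,\dots,J$, enlarge a sample $x$ from group $i$ to size $t_j=\lceil m\sqrt j\rceil$. End the probe as soon as $T(x,y)\le0$.
\item If all $J$ values are positive, start a counter at $0$. Repeatedly draw $t_J$ new pairs from groups $i$ and $o$ and compute $U$ from their differences. Add $1$ to the counter if $U>0$, and subtract $2$ otherwise. End the probe when the counter is negative.
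\end{itemize}
For each $i$ and each level $\ell=0,\dots,\ell_i$, run an independent Poisson number, with mean $v_iR^\ell$, of probes of group $i$ with base $m_0R^{-\ell}$.

\emph{Step 3.} If an $(N+1)$st observation is ever requested, stop and reject $H_0$. If all probes end within the budget, reject with probability $\alpha$.

\begin{theorem}\label{upper}
For each $\eta\in(0,1/4)$ there is an $R$, depending only on $\eta$, with the following properties under {\rm(A)--(D)}. The rejection probability of this procedure tends to $\alpha$ under $H_0$. If \eqref{lam} holds, its minimal power is at least $\beta(\lambda)-8\eta-o(1)$.
\end{theorem}

\begin{remark}
Thus $\beta(\lambda)$ is the exact asymptotic maximin power for normal data under {\rm(B)--(D)}. The procedure uses only $k,N,\alpha,\eta$, so there is no first order cost for not knowing $\rho$, the common mean or the covariance matrices. Group $i$ is probed on about $\log(1/w_i)/\log R$ levels, each with a cost proportional to $w_i$. This is how the entropy enters.
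\end{remark}

Next we consider single-stage procedures, now with the $\si_i$ known. Let $o$ minimize $\si_i$, let $\omega_1,\dots,\omega_k$ be independent and uniform on $(0,1)$, and put
\begin{gather*}
\tilde v_i=\max\{w_i,k^{-2}\},\qquad u_i=\max\{\omega_i/\tilde v_i,\eta\},\qquad z_i=\{2\log(\cG+u_i)\}^{1/2},\\
\tilde m=\frac{3(1-\eta)N}{2\sqrt2\,\cG},\qquad n_i=1+\lceil\tilde mz_i/u_i\rceil .
\end{gather*}
Draw a sample $x^{(i)}$ of size $n_i$ from each group, and a further sample $y$ of size $\lceil N\cG^{-1/2}\rceil$ from group $o$. If these sizes add up to more than $N$, draw nothing. Reject if
\begin{equation}\label{bonf}
T(x^{(i)},y)>(1+\eta)z_i\si_i/(n_i-1)\quad\text{for some }i,
\end{equation}
and otherwise reject with probability $\alpha$.

\begin{theorem}\label{single}
Suppose that the data are normal, {\rm(C)} holds, $\kappa\log k\to0$, and
\[
\frac{3N\rho}{2\sqrt2\,\si_+\cG}\to\lambda\in[0,\infty).
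\]
Then a single-stage procedure of size at most $\alpha+o(1)$ has minimal power at most $\beta(\lambda)+o(1)$, even if it uses $\rho$ and the $\Si_i$. If also $N/k\to\infty$, then for each $\eta\in(0,1/4)$ the procedure \eqref{bonf} has size $\alpha+o(1)$ and minimal power at least $\beta(\lambda)-8\eta-o(1)$.
\end{theorem}

\begin{remark}
\citet{HBWW} motivate their statistic by the conservativeness of Bonferroni's correction for Chen--Qin tests. The rule \eqref{bonf} is a weighted Bonferroni combination of such tests. In the setting of Theorem \ref{single}, no other single-stage procedure improves on it to first order as $\eta\to0$.
\end{remark}

\section{Other tests and examples}

It is known that choosing where to sample can reduce the cost of testing. \citet{LRR} test whether scalar distributions have similar means, in an $\ell_1$ sense, and show that this freedom changes the dependence on the number of distributions. Examining many objects coarsely and a few finely, over a geometric range of scales, is Levin's work investment strategy; see \citet{Gol}. The levels in Step 2 and the random sizes in \eqref{bonf} follow that idea. Discarding a stream when its statistic is not positive is the rule of distilled sensing \citep{HCN}, and a related rule is used in quickest search \citep{LPXG}.

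The closest lower bounds known to us concern scalar observations. \citet{Cas} bounds the amplitude needed to detect a signal of given sparsity by adaptive sensing. \citet{JHR} study the search for a biased coin, with bounds that match up to logarithmic factors when the parameters are unknown. Global tests for many adaptively sampled arms are studied by \citet{Imb}.

In \eqref{h} the alternative fixes only the total squared distance, and the information about a group grows quadratically with its sample size. As a result all sparsity levels are about equally hard, and a prior with a single sparsity level misses the factor $\cH$. The contribution of this article is to identify that factor for unequal covariance matrices, together with its single-stage counterpart $\cG$, the constants and the limiting power function.

Table \ref{tab} gives two examples, in which $\tau>0$ is a scale factor. The first includes $\Si_i=I_p$, with $\tau=\sqrt{2p}$. In the second, $\si_+\sim\tau\log k$, $\cH\sim\frac12\log k$ and $\cG\sim\frac25\log^{3/2}k$, and a power of $k$ is replaced by a power of $\log k$.

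\begin{table}[h]
\caption{The value of $N\rho/\tau$ needed for minimal power $\beta(\lambda)$, $\lambda>0$, under the assumptions of the results above. The fixed column is a lower bound on the order. The other two are asymptotically exact.}\label{tab}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{c|ccc}
 & fixed & single-stage & sequential\\\hline
$\si_i=\tau$ & $k^{3/2}$ & $\frac{2\sqrt2}{3}\lambda k\log^{3/2}k$ & $\frac1{\sqrt{2\pi}}\lambda k\log k$\\
$\si_i=\tau/i$ & $k^{1/2}$ & $\frac{4\sqrt2}{15}\lambda\log^{5/2}k$ & $\frac1{2\sqrt{2\pi}}\lambda\log^2k$\\\hline
\end{tabular}
\end{table}

The number of groups may grow arbitrarily slowly compared with $p$ and $N$. However, the error terms in our proofs decay only logarithmically in $k$. The results are therefore theoretical benchmarks, and we make no claim for a small number of groups.

\section{Technical details}

In this section we prove Lemma \ref{fixed} and the three theorems. The letter $C$ denotes constants that do not depend on $k$, and $P_0,E_0$ refer to $\mu_1=\dots=\mu_k=0$.

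We begin with the likelihood ratios used in all the lower bounds. For $h>0$ let $\pi_{i,h}=N(0,2h\Si_i^2/\si_i)$. Under this law
\begin{equation}\label{prior}
E\|\mu_i\|^2=h\si_i,\qquad \Var\|\mu_i\|^2\le2\kappa h^2\si_i^2,\qquad E\|\mu_i\|^4\le3h^2\si_i^2 .
\end{equation}
Let $\gamma_j$ be the positive eigenvalues of $\Si_i$. Under $P_0$ we realize the partial sums of the standardized principal components of group $i$ as the values at integer times of independent standard Brownian motions $B_{ij}$. Under $\pi_{i,h}$ their drifts are independent $N(0,\vartheta_j)$ variables, with $\vartheta_j=2h\gamma_j/\si_i$. Thus $\vartheta_j^2=2h^2a_j$, where $a_j=\gamma_j^2/\tr\Si_i^2\le\kappa$ and $\sum_ja_j=1$. The mixture likelihood ratio at time $t$ is
\begin{equation}\label{L}
L_i(t)=\prod_j(1+t\vartheta_j)^{-1/2}\exp\Big\{\frac{\vartheta_jB_{ij}(t)^2}{2(1+t\vartheta_j)}\Big\}.
\end{equation}
By It\^o's formula $L_i=\exp(M_i-\langle M_i\rangle/2)$, where $dM_i=\sum_j\vartheta_j(1+t\vartheta_j)^{-1}B_{ij}\,dB_{ij}$. Hence
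\begin{equation}\label{A}
\langle M_i\rangle(t)\le h^2A_i(t),\qquad A_i(t)=2\int_0^t\sum_ja_jB_{ij}(s)^2\,ds .
\end{equation}
The process $A_i$ does not depend on $h$, and $E_0A_i(t)=t^2$. The next lemma shows that sequential selection cannot inflate it much.

\begin{lemma}\label{clock}
Let $n_i$ be the final sample sizes of a sequential procedure. Under {\rm(B)}, $\sum_iA_i(n_i)^{1/2}\le N+Z$, where $Z\ge0$ and $E_0Z=o(N)$.
\end{lemma}

\begin{proof}
Enlarge the filtration of $(B_{ij})_j$ at time $0$ by the randomization and the paths of all other groups. Then $n_i$ is a bounded stopping time. The martingale $Q_i(t)=\sum_ja_jB_{ij}(t)^2-t$ satisfies $\langle Q_i\rangle\le2\kappa A_i$. Put $Q_i^*=\sup_{t\le n_i}|Q_i(t)|$, which is integrable. We have $A_i(n_i)\le n_i^2+2n_iQ_i^*$, so $A_i(n_i)^{1/2}\le n_i+Q_i^*$. The Burkholder--Davis--Gundy inequality \citep[Theorem IV.4.1]{RY} gives
\[
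E_0Q_i^*\le CE_0\langle Q_i\rangle(n_i)^{1/2}\le C\sqrt{2\kappa}\,(E_0n_i+E_0Q_i^*).
\]
Thus $E_0Q_i^*=O(\sqrt\kappa)E_0n_i$ uniformly in $i$. Take $Z=\sum_iQ_i^*$.
\end{proof}

\subsection{Proof of Lemma \ref{fixed}.}
If some $n_i=0$, changing that mean alone proves the claim. Otherwise let $V=\sum_i\si_i^2/n_i^2$, and draw the $\mu_i$ independently from $\pi_{i,h_i}$ with $h_i=2\rho\si_i/(n_i^2V)$. By \eqref{prior}, $\sum_i\|\mu_i\|^2$ has mean $2\rho$ and variance at most $8\kappa\rho^2$, and $k\|\bar\mu\|^2$ has mean $2\rho/k$. So $D(\mu)\ge\rho$ with probability tending to one. By \eqref{A} and \eqref{holder}, the Kullback--Leibler divergence of $P_0$ from the mixture is
\[
\frac12\sum_iE_0\langle M_i\rangle(n_i)\le\frac12\sum_ih_i^2n_i^2=\frac{2\rho^2}V\to0 .
\]
Pinsker's inequality completes the proof.

\subsection{Proof of Theorem \ref{lower}.}
Fix $\eta\in(0,1/4)$ and put $r=(1+\eta)\rho$. For $\min_iw_i\le\ep<1$ define
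\begin{gather*}
I_\ep=\{i:w_i\le\ep\},\qquad F(\ep)=\sum_{i\in I_\ep}w_i,\qquad
g(\ep)=\frac{\sum_{i\in I_\ep}w_i^2}{\ep F(\ep)},\\
q=q(\ep)=\frac{\ep}{F(\ep)},\qquad h=h(\ep)=\frac r{\si_+\ep}.
\end{gather*}
When $q\le1$, let $\Pi_\ep$ be the following prior. Independently for $i\in I_\ep$, the mean $\mu_i$ is drawn from $\pi_{i,h}$ with probability $q$ and is zero otherwise. The remaining means are zero. By \eqref{prior}, $\sum_i\|\mu_i\|^2$ has mean $r$ and variance at most $3r^2g(\ep)$, and $k\|\bar\mu\|^2$ has mean $r/k$. Therefore
\begin{equation}\label{supp}
\Pi_\ep\{D(\mu)<\rho\}\le C\{g(\ep)+1/k\}.
\end{equation}
The sampling rule cancels from likelihood ratios. So the likelihood ratio of the mixture over $\Pi_\ep$ with respect to $P_0$ is
\[
\Lambda_\ep=\prod_{i\in I_\ep}\big[1+q\{L_i(n_i)-1\}\big].
\]

We mix these priors with respect to
\[
\nu(d\ep)=\frac{F(\ep)}{\cH\ep}\,d\ep ,
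\]
which is a probability measure by the definition of $\cH$. We have $\int q\,d\nu\le1/\cH$ and
\[
\int g\,d\nu=\frac1\cH\sum_iw_i^2\int_{w_i}^1\frac{d\ep}{\ep^2}\le\frac1\cH .
\]
So the set $\cE=\{\ep:q\le\cH^{-1/2},\ g\le\cH^{-1/2}\}$ satisfies $\nu(\cE)\to1$.

Next we bound $\Lambda_\ep$ from below for $\ep\in\cE$. Introduce the reflected process $L_i^-=\exp(-M_i-\langle M_i\rangle/2)$. Let $\tau_i$ be the first time it reaches $2$, and put
\[
Y_i=L_i^-(n_i\wedge\tau_i)-1\in[-1,1],\qquad b_i=1-e^{-h^2A_i(n_i)/2}\in[0,1].
\]
Then
\begin{equation}\label{key}
L_i(n_i)-1\ge-2b_i-Y_i .
\end{equation}
Indeed, if $\tau_i\le n_i$, the right side is at most $-1$. Otherwise \eqref{key} follows from
\[
L_i+L_i^-=2\cosh(M_i)\,e^{-\langle M_i\rangle/2}\ge2(1-b_i)\quad\text{at time }n_i .
\]

The $Y_i$ are small. Let $\tau_i'$ be the first time $h^2A_i$ reaches $1$. By It\^o's isometry and \eqref{A},
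\begin{equation}\label{Y}
\begin{split}
E_0Y_i^2&\le E_0\{L_i^-(n_i\wedge\tau_i\wedge\tau_i')-1\}^2+P_0(\tau_i'<n_i)\\
&\le5E_0\min\{1,h^2A_i(n_i)\}\le15E_0b_i .
\end{split}
\end{equation}
They are also orthogonal. To see this, reveal at each step of the procedure the next unit segment of the Brownian paths of the chosen group. Each stopped process $L_i^-(\cdot\wedge\tau_i)-1$, evaluated at the current sample size of its group, is then a bounded martingale started at $0$. No two of these martingales move at the same step, so $E_0Y_iY_l=0$ for $i\ne l$.

For large $k$ we have $q\le1/6$ on $\cE$. Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, inequality \eqref{key} gives $\log\Lambda_\ep\ge-\lambda_\ep-Z_\ep$, where
\[
\lambda_\ep=2q\sum_{i\in I_\ep}b_i,\qquad
Z_\ep=q\Big|\sum_{i\in I_\ep}Y_i\Big|+q^2\sum_{i\in I_\ep}(2b_i+Y_i)^2 .
\]
By \eqref{Y} and orthogonality,
\begin{equation}\label{Z}
E_0Z_\ep\le C\{(qE_0\lambda_\ep)^{1/2}+qE_0\lambda_\ep\}.
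\end{equation}

Now we integrate over $\ep$. Note that $q\,\nu(d\ep)=d\ep/\cH$, that $\ep=r/(\si_+h)$, and that $\int_0^\infty(1-e^{-h^2A/2})h^{-2}\,dh=(\pi A/2)^{1/2}$. With Lemma \ref{clock} this yields
\begin{equation}\label{int}
\int_\cE\lambda_\ep\,d\nu\le\frac{\sqrt{2\pi}\,r}{\si_+\cH}\sum_iA_i(n_i)^{1/2}
\le\{(1+\eta)\lambda+o(1)\}\Big(1+\frac ZN\Big).
\end{equation}
In particular $\int_\cE E_0\lambda_\ep\,d\nu$ is bounded. As $q\le\cH^{-1/2}$ on $\cE$, \eqref{Z} gives $E_0\int_\cE Z_\ep\,d\nu\to0$.

Let $\Lambda=\int\Lambda_\ep\,\nu(d\ep\mid\cE)$. By Jensen's inequality and \eqref{int},
\[
\Lambda\ge\exp\{-(1+\eta)\lambda-o_{P_0}(1)\}.
\]
If $\phi$ is the indicator of rejection, the acceptance probability averaged over the mixed prior is therefore
\[
E_0\{\Lambda(1-\phi)\}\ge(1-\alpha)e^{-(1+\eta)\lambda}-o(1).
\]
By \eqref{supp} this prior gives probability $1-o(1)$ to $H_1$. Letting $\eta\to0$ proves the theorem.

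\subsection{Proof of Theorem \ref{upper}.}
Let $W_j$ be a random walk with $N(0,1)$ steps. The formulas of Sparre Andersen and Spitzer \citep[Section XII.7]{Fel} state that, for $j\ge1$ and $\theta>0$,
\begin{gather}
P(W_1>0,\dots,W_j>0)=\binom{2j}j4^{-j}\le(\pi j)^{-1/2},\label{SA}\\
s(\theta):=P(W_j+\theta j>0\text{ for all }j\ge1)=\exp\Big\{-\sum_{j\ge1}\frac{\Phi(-\theta\sqrt j)}j\Big\}.\nonumber
\end{gather}
The function $s$ is increasing, and it is classical that
\begin{equation}\label{s}
s(\theta)\sim\sqrt2\,\theta\qquad(\theta\downarrow0).
\end{equation}
To check this, subtract $\sum_je^{-\theta^2j/2}/(2j)=-\log(\theta/\sqrt2)+o(1)$ from the series. What remains is a Riemann sum converging to
\[
\frac12\int_0^\infty\{P(\chi_1^2>x)-P(\chi_2^2>x)\}\frac{dx}x=\frac12(E\log\chi_1^2-E\log\chi_2^2)=-\log2 .
\]

We also need the Chen--Qin limit theorem at several sample sizes. Functional versions are given by \citet{WZVS}. We include a proof under (A).

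\begin{lemma}\label{clt}
Let $\zeta_1,\zeta_2,\dots$ be i.i.d.\ centered vectors satisfying {\rm(A)}, with covariance matrix $\Omega$ such that $\|\Omega\|^2/\tr\Omega^2\to0$. Let $\si_\Omega^2=2\tr\Omega^2$, $m\to\infty$ and $t_j=\lceil m\sqrt j\rceil$. Then, for fixed $J$,
\[
\big(mU(\zeta_1,\dots,\zeta_{t_j})/\si_\Omega\big)_{j\le J}\stackrel d\to(W_j/j)_{j\le J}.
\]
\end{lemma}

\begin{proof}
Let $S_n=\sum_{a\le n}\zeta_a$ and $d_a=2\zeta_a'S_{a-1}/(m\si_\Omega)$. These are martingale differences, and $\sum_{a\le n}d_a=n(n-1)U(\zeta_1,\dots,\zeta_n)/(m\si_\Omega)$. The conditional variance of $d_a$ is $V_a=4S_{a-1}'\Omega S_{a-1}/(m\si_\Omega)^2$, with mean $2(a-1)/m^2$. By (A) and Minkowski's inequality, $E(\zeta_1'\Omega\zeta_1)^2\le K\tr^2\Omega^2$. Hence
\[
\Var(S_n'\Omega S_n)\le nK\tr^2\Omega^2+2n^2\tr\Omega^4 .
\]
So $\Var V_a=o(m^{-2})$ uniformly in $a\le t_J$, and $\sum_{a\le t_j}V_a\to j$ in $L^2$. Also $\sum_{a\le t_J}Ed_a^4\le K\sum_{a\le t_J}EV_a^2=O(1/m)$. The martingale central limit theorem \citep[Corollary 3.1]{HH} and the Cram\'er--Wold device finish the proof.
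\end{proof}

\emph{The pilot estimates.} The difference of two independent vectors satisfying (A) satisfies (A) with the same $K\ge3$. So the value computed from a quadruple has mean $\si_i^2$ and second moment at most $K^2\si_i^4$. By Chebyshev's inequality, a block average has relative error above $b^{-1/4}$ with probability at most $K^2b^{-1/2}$. For the median this probability is at most $2^{2b+1}(K^2b^{-1/2})^{b+1}=o(1/k)$.

We may therefore condition on pilot data with $\max_i|\hat\si_i^2/\si_i^2-1|\le b^{-1/4}$. All estimates below are uniform over such data. We have $\hat w_i/w_i\to1$ uniformly and $\hat\cH/\cH\to1$. For large $k$,
\begin{equation}\label{v}
\si_o\le2\min_i\si_i,\qquad\sum_iv_i\le2,\qquad\sum_iv_i\log(1/v_i)\le\hat\cH+2 .
\end{equation}
By (C) and (D), Step 1 costs $o(N)$ observations, and $m_0=o(N_0)$. Every base is at least $m_0/(R^3k\log k)$, which tends to infinity by (D).

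\emph{Ideal probes.} Give each probe its own infinite supplies of observations for its two parts, and ignore the budget for the moment. Put $\Delta_i=\mu_i-\mu_o$ and $\delta_i=\|\Delta_i\|^2$. For a probe of group $i$ with base $m$, let $\theta=m\delta_i/\si_i$. Its \emph{ideal version} uses the same supplies, but replaces $T(x,y)$ by $T^\circ=\delta_i+U(x-\mu_i)$. Ideal probes do not involve $y$ and are independent. At sample size $t_j$,
\[
E(T-T^\circ)^2=\frac{\si_o^2}{N_0(N_0-1)}+\frac{4\tr\Si_i\Si_o}{t_jN_0}+\frac{4\Delta_i'\Si_i\Delta_i}{t_j}+\frac{4\Delta_i'\Si_o\Delta_i}{N_0},
\]
which is at most $C(\si_i/m)^2(m/N_0+\sqrt\kappa\,\theta)$.

We claim that, uniformly in the group, the level and $\mu$, and for $j\le J$,
\begin{gather}
P(\text{the probe and its ideal version differ})\to0,\label{couple}\\
P(T^\circ>0\text{ at }t_1,\dots,t_j)=P(W_a+\theta a>0\text{ for }a\le j)+o(1).\label{walk}
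\end{gather}
It suffices to consider sequences along which $\theta$ converges in $[0,\infty]$. If the limit is finite, then $m(T-T^\circ)/\si_i\to0$ in probability. By Lemma \ref{clt}, the values of $mT^\circ/\si_i$ converge jointly to $(\theta+W_j/j)_j$, which has a density. If the limit is infinite, all the values of $T$ and $T^\circ$ are positive with probability tending to one. The claim follows in both cases.

\emph{The size.} The paired differences have covariance matrix $\Omega=\Si_i+\Si_o$, with $\|\Omega\|^2\le2\kappa\tr\Omega^2$ and $\si_\Omega\le3\si_i$. Under $H_0$, Lemma \ref{clt} shows that the counter moves up with probability $1/2+o(1)\le0.6$. Its drift is then at most $-0.2$, so the first two moments of its lifetime are bounded by absolute constants. Hence the cost of a probe or of an ideal probe has second moment $O(m^2)$. By \eqref{SA} and \eqref{walk}, the expected cost of an ideal probe is at most $m(c_R+o(1))$, where
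\[
c_R=1+\sum_{j=1}^{J-1}\frac{\sqrt{j+1}-\sqrt j}{\sqrt{\pi j}}+C_0\sim\frac{\log R}{\sqrt\pi}\qquad(R\to\infty).
\]
The absolute constant $C_0$ accounts for the second part, which is reached with probability at most $(\pi J)^{-1/2}+o(1)$ and costs $2t_J$ per step.

Take $R$ so large that $c_R\le(1+\eta/2)\pi^{-1/2}\log R$. By \eqref{v}, the total cost of the ideal probes has mean at most
\[
m_0(c_R+o(1))\sum_iv_i(\ell_i+1)\le(1-\eta/2+o(1))N .
\]
It is a compound Poisson variable, so its variance is $O(\sum_{i,\ell}v_iR^{-\ell}m_0^2)=o(N^2)$. By \eqref{couple} and the Cauchy--Schwarz inequality, the costs of a probe and of its ideal version differ by $o(m)$ in $L^1$. The two total costs thus differ by $o(N)$ in $L^1$. So the budget is exceeded with probability $o(1)$, and the size tends to $\alpha$.

\emph{The power.} Let $\theta_0=1/\log R$ and $\theta_1=\theta_0/R$, so that $J\theta_1^2\ge\log^2R$. Consider a probe with $\theta\ge\theta_1$. In its second part $U$ has mean $\delta_i$ and variance $\si_\Omega^2/\{t_J(t_J-1)\}+4\Delta_i'\Omega\Delta_i/t_J$. By Chebyshev's inequality, for large $k$ the counter moves down with probability at most $e_R=19/\log^2R$. If $z=e_R^{1/3}\le1/2$, then $z$ raised to the value of the counter is a supermartingale. So the counter ever becomes negative with probability at most $z$. By \eqref{s} and \eqref{walk}, we can choose $R$ so that for large $k$
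\begin{equation}\label{endless}
P(\text{the ideal probe never ends})\ge(1-\eta)\sqrt2\min\{\theta,\theta_0\}\qquad(\theta\ge\theta_1).
\end{equation}
We also require $2\sqrt2\,\theta_1\le\eta$ and $(1-\eta)\sqrt2R^2\theta_1\ge\log(1/\eta)$. All the requirements on $R$ depend only on $\eta$.

Let $D(\mu)\ge\rho$ and put $\theta_{i\ell}=m_0R^{-\ell}\delta_i/\si_i$. Since $\sum_i\delta_i\ge D(\mu)$ and $v_i\ge\hat w_i$,
\[
\sqrt2\sum_iv_i\theta_{i0}\ge(1+o(1))\frac{\sqrt2\,m_0\rho}{\si_+}=(1-\eta)\lambda+o(1).
\]
Groups with $\theta_{i0}<\theta_1$ contribute at most $\eta$ to the left side. For each other group, select the largest level $\ell\le\ell_i$ with $\theta_{i\ell}\ge\theta_1$. The numbers of endless ideal probes at the selected levels are independent Poisson variables.

If $\ell<\ell_i$, then $\theta_{i\ell}<\theta_0$, and by \eqref{endless} the Poisson mean is at least $(1-\eta)\sqrt2\,v_i\theta_{i0}$. If $\ell=\ell_i$, then $v_iR^\ell\ge R^2$, and the mean is at least $\log(1/\eta)$. So the probability that none of these ideal probes is endless is at most
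\[
\max\{\eta,\,e^{-(1-\eta)^2\lambda+\eta}\}+o(1)\le e^{-\lambda}+8\eta+o(1).
\]

Finally, condition on the numbers of probes and on which of the selected ideal probes are endless, and take the first endless one. Its supplies and $y$ are independent of the other ideal probes. So the conditional probability that it differs from the actual probe is at most the probability in \eqref{couple} divided by that in \eqref{endless}, which is $o(1)$. An endless actual probe forces rejection in Step 3. Taking the final randomization into account, the power is at least $\beta(\lambda)-8\eta-o(1)$, uniformly over $H_1$.

\subsection{Proof of Theorem \ref{single}.}
\emph{The lower bound.} We use the priors $\Pi_\ep$ again, and separate large and small samples as is usual for sparse mixtures \citep{IS}. The mixing measure is now
\[
\nu'(d\ep)=\frac{3F(\ep)\sqrt{\log(1/\ep)}}{2\cG\ep}\,d\ep ,
\]
which has total mass one. Let $\ep_0=\exp(-\cG^{1/3})$ and
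\[
\cE'=\{\ep\le\ep_0:F(\ep)\ge\ep^\eta,\ g(\ep)\le\cG^{-1/3}\}.
\]
We have $\nu'(\ep>\ep_0)\le\cG^{-1/2}$ and $\nu'(F<\ep^\eta)\le C/\cG$. Also
\[
\int g\,d\nu'\le\frac3{2\cG}\sum_iw_i\log^{1/2}(1/w_i)\le\tfrac32\cG^{-2/3}.
\]
Thus $\nu'(\cE')\to1$. On $\cE'$ we have $1/k\le q\le\ep^{1-\eta}$.

Condition on the sample sizes; the bounds below are uniform in them. For $\ep\in\cE'$, call $i\in I_\ep$ \emph{heavy} if $hn_i>(1-\eta)\{2\log(1/\ep)\}^{1/2}$, and \emph{light} otherwise. Let $k_\ep$ be the number of heavy groups. Since $L_i\ge0$, they contribute at least $k_\ep\log(1-q)=-(1+o(1))qk_\ep$ to $\log\Lambda_\ep$. On $(0,\ep_0]$ the function $f(\ep)=\ep\sqrt{\log(1/\ep)}$ has derivative $(1+o(1))\sqrt{\log(1/\ep)}$, uniformly. A heavy group satisfies $f(\ep)<rn_i/\{\sqrt2(1-\eta)\si_+\}$. Therefore
\begin{equation}\label{heavy}
\int_{\cE'}qk_\ep\,d\nu'\le\frac{3+o(1)}{2\cG}\sum_i\frac{rn_i}{\sqrt2(1-\eta)\si_+}\le\frac{1+\eta}{1-\eta}\lambda+o(1).
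\end{equation}

For a light group put $x=hn_i$. Then $x^2\le2(1-\eta)\log(1/q)\le2\log k$, so $\max_jn_i\vartheta_j\le\sqrt{2\kappa}\,x\to0$. For fixed $t\in(0,1]$, formula \eqref{L} gives
\[
E_0L_i(n_i)^{1+t}=\prod_j(1+n_i\vartheta_j)^{-t/2}(1-tn_i\vartheta_j)^{-1/2}=e^{(1+o(1))t(1+t)x^2/2}.
\]
Let $\psi(y)=\min\{y^2,|y|\}$ and $y_i=q\{L_i(n_i)-1\}$. If $x\le1$, the case $t=1$ gives $E_0\psi(y_i)\le Cq^2x^2$. If $x>1$, the case $t=\eta$ gives $E_0\psi(y_i)\le E_0|y_i|^{1+\eta}\le2q^{1+\eta^3/2}$ for large $k$. Hence
\[
\Psi_\ep:=\sum_{i\text{ light}}E_0\psi(y_i)\le Cq^{1+\eta^3/2}hN,
\]
and, with $c=(1-\eta)\eta^3/2$,
\[
\int_{\cE'}\Psi_\ep\,d\nu'\le\frac{CrN}{\si_+\cG}\int_0^{\ep_0}\ep^{c-1}\sqrt{\log(1/\ep)}\,d\ep\to0 .
\]

The $y_i$ are independent and centered, so truncation at $1$ gives $E_0|\sum_{i\text{ light}}y_i|\le\Psi_\ep^{1/2}+2\Psi_\ep$. Moreover $\log(1+y)\ge y-\psi(y)$ for $y\ge-1/2$. It follows that
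\[
\log\Lambda_\ep\ge-(1+o(1))qk_\ep-Z_\ep',\qquad Z'_\ep\ge0,\qquad E_0\int_{\cE'}Z_\ep'\,d\nu'\to0 .
\]
By \eqref{heavy}, \eqref{supp} and Jensen's inequality, we conclude as in the proof of Theorem \ref{lower}.

\emph{The upper bound.} We have $\sum_i\tilde v_i\le2$, and replacing $w_i$ by $\tilde v_i$ increases $\cH$ and $\cG$ by at most $o(1)$. Integrating over $\omega_i$, and using $z_i\le\sqrt{2\log(2\cG)}+\sqrt{2\log_+u_i}$, we find
\[
En_i\le2+\tilde m\tilde v_i\Big\{\frac{2\sqrt2}3\log^{3/2}\frac1{\tilde v_i}+C\sqrt{\log\cG}\,\Big(1+\log\frac1{\tilde v_i}\Big)\Big\}.
\]
Since $\cH\le\cG^{2/3}$ and $k=o(N)$, this gives $\sum_iEn_i\le(1-\eta+o(1))N$. Also
\[
\max_in_i\le2+C\tilde m\sqrt{\log\cG}=o(N\cG^{-1/2}).
\]
So $\sum_in_i$ has variance $o(N^2)$, and the budget is respected with probability tending to one.

Condition on the $\omega_i$, and put $T_i=T(x^{(i)},y)$ and $\delta_i=\|\mu_i-\mu_o\|^2$. As the reference sample is much larger than every $n_i$, we have uniformly
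\begin{equation}\label{mom}
ET_i=\delta_i,\qquad\Var T_i\le(1+o(1))\frac{\si_i^2}{(n_i-1)^2}+\frac{C\sqrt\kappa\,\si_i\delta_i}{n_i}.
\end{equation}
Under $H_0$, $T_i$ is a linear combination of independent centered $\chi_1^2$ variables. Its positive coefficients are the eigenvalues of the covariance matrix of $\bar x^{(i)}-\bar y$, so they are at most $c_i=2\sqrt\kappa\,\si_i/n_i$. For such a combination,
\[
P\{T_i>(2t\Var T_i)^{1/2}+2c_it\}\le e^{-t}\qquad(t>0).
\]
This is Lemma 1 of \citet{LM}. Its proof covers negative coefficients too, because $\log Ee^{-a(\chi_1^2-1)}\le a^2$ for $a\ge0$.

Take $t=(1+\eta)\log(\cG+u_i)$, which is $O(\log k)$. Since $\kappa\log k\to0$, for large $k$ the $i$th inequality in \eqref{bonf} has conditional probability at most $(\cG+u_i)^{-1-\eta}$. The expectation of this bound is at most $\tilde v_i\cG^{-\eta}/\eta$. Summing over $i$ shows that the size is $\alpha+o(1)$.

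Under $H_1$ put $\bar u_i=\tilde m\delta_i/\{(1+2\eta)\si_i\}$. If $u_i\le\bar u_i$, then $(n_i-1)\delta_i/\si_i\ge(1+2\eta)z_i$, and $z_i\to\infty$ uniformly. By \eqref{mom} and Chebyshev's inequality, \eqref{bonf} then holds with conditional probability $1-o(1)$. The probability that $u_i>\bar u_i$ for every $i$ is at most
\[
\exp\Big(-\sum_{i:\bar u_i\ge\eta}\tilde v_i\bar u_i\Big)\le\exp\Big(2\eta-\frac{\tilde m\rho}{(1+2\eta)\si_+}\Big)\le e^{2\eta-(1-3\eta)\lambda}+o(1).
\]
This is at most $e^{-\lambda}+8\eta+o(1)$, which completes the proof.

\end{document}
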